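# The Exact Order of Euclidean Clustering Coresets for Large $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

In $(k,z)$-clustering, a set of $k$ centers is charged the $z$-th power of the distance from each input point to its nearest center. An $\varepsilon$-coreset is a weighted set that reproduces every such cost within a factor $1\pm\varepsilon$. Cohen-Addad, Saulpic and Schwiegelshohn [STOC'21] constructed Euclidean coresets of size $2^{O(z\log z)}\,\varepsilon^{-2-\max(2,z)}\,k\log k\cdot\mathrm{polylog}(1/\varepsilon)$. Later work settled the powers of $k$ and $\varepsilon$, for constant $z$ and up to logarithmic factors.

We show that the factors $\log k$ and $2^{\Theta(z\log z)}$ are necessary, simultaneously with the optimal power of $\varepsilon$, and that the factor $\mathrm{polylog}(1/\varepsilon)$ can be removed. For $\varepsilon$ below an absolute constant and $k\ge(z/\varepsilon)^{z+3}$, the optimal worst-case size in Euclidean spaces of unrestricted dimension is

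- $\Theta(\varepsilon^{-4}k\log k)$ for $k$-means;
- $\Theta(\varepsilon^{-3}k\log k)$ for $k$-median;
- $(z/\varepsilon)^{z+2}\,k\log k$, up to a factor $2^{O(z)}$, for every real $z\ge1$.

The lower bound allows the coreset to use arbitrary points of the space, with arbitrary nonnegative weights. Its hard instance is built from algebraic curves over a field with 256 elements.

## 1 Introduction

A coreset replaces a data set by a small weighted set on which all clusterings have nearly their original cost. Its size determines the memory and the running time of whatever is done with it afterwards. For a finite set $P\subset\mathbb R^d$ with weights $w$, the cost of a set $\mathcal S$ of $k$ centers is
$$\mathrm{cost}(P,\mathcal S)=\sum_{p\in P}w(p)\,\mathrm{dist}(p,\mathcal S)^z .$$
The case $z=1$ is $k$-median and the case $z=2$ is $k$-means.

Cohen-Addad, Saulpic and Schwiegelshohn [CSS21] observed that analyses based on VC-dimension stop at $k\log^2k$. Their framework passes this barrier and gives Euclidean coresets of size
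$$2^{O(z\log z)}\cdot\varepsilon^{-2-\max(2,z)}\cdot k\log k\cdot\mathrm{polylog}(1/\varepsilon).\tag{1}$$
The power of $\varepsilon$ is now understood. The upper bound $\tilde O_z(k\varepsilon^{-z-2})$ of [CLSS22] is matched by a lower bound $\Omega_z(k\varepsilon^{-z-2})$ for $k\gtrsim\varepsilon^{-z-2}$ [HLW24]. Smaller values of $k$ were settled, again up to logarithmic factors, in [HHLX26].

These lower bounds are all linear in $k$ once $\varepsilon$ and $z$ are fixed. They therefore do not explain the $\log k$ in (1), which enters through a union bound. In spectral sparsification, a similar logarithm disappears when the points are chosen carefully instead of sampled, and one could hope for the same here. The dependence on $z$ is also unexplained: the lower bound of [HV20] is $\Omega(2^{z/20}k)$.

**Question.** *Which of the factors $\log k$, $2^{O(z\log z)}$ and $\mathrm{polylog}(1/\varepsilon)$ in (1) must every construction pay?*

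For large $k$, the first two must be paid and the third need not be.

### 1.1 Our Results

Throughout, $z\ge1$ is real and $\log$ is in base 2. The letters $c$ and $C$ denote positive absolute constants, and the constants in $O(\cdot)$ are absolute unless they carry a subscript. Our main result is the following lower bound.

**Theorem 1.** *Let $0<\varepsilon\le2^{-23}$, $k\ge(z/\varepsilon)^{z+2}$ and $d\ge Cz\log(z/\varepsilon)$. There is a finite unweighted set $P\subset\mathbb R^d$ such that every $\varepsilon$-coreset of $P$ for $(k,z)$-clustering has at least*
$$\Big(\frac{cz}{\varepsilon}\Big)^{z}\cdot k\cdot\min\Big\{d,\ \Big(\frac z\varepsilon\Big)^2\log\frac{2k}{(z/\varepsilon)^{z+2}}\Big\}$$
*points. The coreset may use any points of $\mathbb R^d$ with nonnegative weights, and may add a fixed offset $\Delta\ge0$ to all of its costs.*

We match it with an upper bound that has a single logarithm.

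**Theorem 2.** *Let $0<\varepsilon\le1/2$ and $k,d\ge1$. Every finite weighted set $P\subset\mathbb R^d$ has an $\varepsilon$-coreset for $(k,z)$-clustering that is a reweighted subset of $P$, uses no offset, and has at most $(Cz/\varepsilon)^{z+2}\,k\log(kz/\varepsilon)$ points.*

Let $\mathrm{size}(k,z,\varepsilon)$ be the least $m$ such that every finite subset of every Euclidean space has an $\varepsilon$-coreset with at most $m$ points.

**Corollary 3.** *If $0<\varepsilon\le2^{-23}$ and $k\ge(z/\varepsilon)^{z+3}$, then*
$$(cz/\varepsilon)^{z+2}\,k\log k\ \le\ \mathrm{size}(k,z,\varepsilon)\ \le\ (Cz/\varepsilon)^{z+2}\,k\log k .$$

In this range of parameters, we obtain the following.

- The optimal sizes for $k$-median and $k$-means are determined up to absolute constants.
- For fixed $z$, using points outside the input or a nonnegative offset saves at most a constant factor in the worst case.
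- For fixed integer $z\ge2$ and $d\ge C\log k$, the dimension-dependent bound $k\,\varepsilon^{-z}\min(d,\varepsilon^{-2}\log k)\,\mathrm{polylog}(1/\varepsilon)$ of [CSS21] is optimal up to its last factor.

We have not optimized the constants, and Theorem 2 is stated as an existence result. For $(z/\varepsilon)^{z+2}\le k<(z/\varepsilon)^{z+3}$ both theorems apply, but their logarithms can differ. We prove no lower bound for smaller $k$.

| Reference | Size | Coreset points |
|---|---|---|
| **Upper bounds** | | |
| [CSS21] | $2^{O(z\log z)}\varepsilon^{-2-\max(2,z)}\,k\log k\cdot\mathrm{polylog}(1/\varepsilon)$ | |
| [CLSS22] | $2^{O(z\log z)}\varepsilon^{-z-2}\,k\cdot\mathrm{polylog}(k/\varepsilon)$ | |
| **This paper** | $(Cz/\varepsilon)^{z+2}\,k\log k$ | from the input |
| **Lower bounds** | | |
| [HV20] | $\Omega(2^{z/20}k)$ | |
| [CLSS22] | $\Omega(z^{-4}\varepsilon^{-2}k)$ | arbitrary |
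| [HLW24] | $\Omega_z(\varepsilon^{-z-2}k)$ | from the input |
| **This paper** | $(cz/\varepsilon)^{z+2}\,k\log k$ | arbitrary |

*Table 1: Euclidean coreset sizes in unrestricted dimension, for small $\varepsilon$ and $k\ge(z/\varepsilon)^{z+3}$.*

### 1.2 Overview of Our Techniques

**Making one center decide about $\log k$ points.** At constant precision, a center is described by $O(\log k)$ bits. This is the source of the logarithm in (1). A matching lower bound has to use all of these bits, so $\kappa$ centers must be able to select an arbitrary subset of about $\kappa\log\kappa$ points. The selection must also have a constant margin, or it would not affect the cost enough. A single halfspace with constant margin shatters only $O(1)$ points.

**Lines over a function field.** We use points $(\alpha,f)$ and lines $f=a+\alpha b$ whose coordinates are functions on an algebraic curve. Two lines share at most one point, so a union of $\kappa$ random lines usually determines those lines. Hence there are $\kappa^{\Omega(\kappa)}$ different unions, and they shatter $\Omega(\kappa\log\kappa)$ points.

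Incidence can be tested by evaluating $f-a-\alpha b$ at a random rational point of the curve. All the values involved lie in a field of constant size. The test is therefore an inner product of unit vectors, with a constant gap.

**From shattering to coresets.** We follow the layout of [HLW24]. Clusters of radius 1 are placed at scale $R\approx z/\varepsilon$, and all clusters use the same displacement vectors. A query serves an $R^{-z}$ fraction of the clusters from a distance of about $R$.

We put the clusters on our shattered set. A query can then enable or disable each displacement in each cluster separately, with far fewer centers than there are such pairs. Every coreset point, wherever it lies, has one displacement that suits it best. We keep these enabled and disable the others. This barely increases the cost of the coreset, but it noticeably increases the cost of at least half of the affected input points.

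**Removing the other logarithms.** The upper bound uses ordinary sensitivity sampling, with no partition into rings or groups. We approximate a solution at relative precisions $\delta=1/2,1/4,\dots$, down to about $\varepsilon/z$. A point is ignored at precision $\delta$ if the solution is more than $1/\delta$ times farther from it than its cluster center is. Level $\delta$ then has entropy about $\delta^{-2}k\log k$ and variance about $\delta^{2-z}$. The errors form a geometric series, so only the last level counts.

### 1.3 Roadmap

Section 2 discusses earlier work, and Section 3 fixes definitions and cited tools. Section 4 states three lemmas and derives the theorems from them. Sections 5 and 6 prove the two lemmas behind the lower bound. Section 7 proves the sampling lemma.

## 2 Related Work

**Lower bounds.** The closest work is that of Huang, Li and Wu [HLW24]. We take from it the far-apart blocks, the displacements shared between clusters, and the balancing of a few expensive blocks against many cheap ones. In their instance a center controls about $\varepsilon^{-2}$ points. In ours it controls about $(z/\varepsilon)^2\log k$ points on average, and the argument does not require the coreset to be a subset of the input. Hu, Huang, Li and Xu [HHLX26] extend [HLW24] to small $k$. They determine the size of subset coresets as $\tilde\Theta_z(\min\{k^{(2z+2)/(z+2)}\varepsilon^{-2},\,k\varepsilon^{-z-2}\})$, where the tilde hides powers of $\log k$ and $\log(1/\varepsilon)$.

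**Upper bounds.** Sensitivity sampling is due to [LS10, FL11]. Bansal et al. [BCP+24] showed that it is optimal for $k$-means up to logarithmic factors. Subtracting a baseline cost in each cluster to reduce the variance comes from [CSS21], and we use the form found in [HLW24]. Chaining was applied to this problem in [CLSS22], and iterated size reduction is from [BJKW21]. For finite metrics and $z\in\{1,2\}$, bounds with no $\mathrm{polylog}(1/\varepsilon)$ factor appear in [PSSW26]. Theorem 2 arranges the known ingredients so that only one logarithm remains.

**Unions of halfspaces.** Taking $k$-fold unions can multiply VC-dimension by $k\log k$ [EA07], and this happens for halfspaces [CMK19]. Those results do not provide a constant margin. With margin $\gamma$, Attias and Kontorovich [AK21] prove the upper bound $O(\gamma^{-2}k\log k)$. The product $k\log k$ also appears in recent rates for learning $k$-means from independent samples [ORL27], where the error is additive. Our Lemma 1 is a shattering statement of this kind. We prove it in the exact form that the reduction needs and claim no priority for it in isolation.

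Its proof uses three earlier ideas. Recovering codewords from their union goes back to superimposed codes [KS64]. Products of algebraic geometry codewords were used to save logarithmic factors in communication protocols by Rubinstein [Rub18]. Goh and Hatami [GH26] constructed point–line incidence problems over the reals with constant randomized communication (see also [AT26]). Section 5.1 is a function-field construction of the same type.

## 3 Preliminaries

### 3.1 Problem Definitions

A *solution* is a nonempty set of at most $k$ points of $\mathbb R^d$. Requiring exactly $k$ points is equivalent, since one can add centers far from everything else.

**Definition 1.** A finite set $\Omega\subset\mathbb R^d$ with nonnegative weights is an *$\varepsilon$-coreset* of $P$ with offset $\Delta\ge0$ if every solution $\mathcal S$ satisfies
$$|\Delta+\mathrm{cost}(\Omega,\mathcal S)-\mathrm{cost}(P,\mathcal S)|\le\varepsilon\cdot\mathrm{cost}(P,\mathcal S).$$
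The usual definition is the case $\Delta=0$.

**Definition 2.** Let $0<\gamma\le1$. Unit vectors $x_1,\dots,x_N\in\mathbb R^D$ are *$(\kappa,\gamma)$-shattered* if for every $Z\subseteq[N]$ there are unit vectors $y_1,\dots,y_\kappa\in\mathbb R^D$ such that
$$\max_j\langle x_i,y_j\rangle=\gamma\quad\text{for }i\in Z,\qquad\max_j\langle x_i,y_j\rangle\le\gamma/2\quad\text{for }i\notin Z.$$
We say that $y_1,\dots,y_\kappa$ *select* $Z$.

### 3.2 Three Known Results

**Fact 1** (Garcia and Stichtenoth [GS96]; see [Sti09, Chapter 7]). *For every $G=16^j$ with $j\ge1$, there is an algebraic function field over $\mathbb F_{256}$ with genus at most $G$ and at least $15G$ rational places.*

We also use the basic properties of Riemann–Roch spaces [Sti09, Chapter 1]. Let $\mathfrak p_0$ be a rational place, and let $\mathcal L(a\mathfrak p_0)$ be the space of functions with no pole outside $\mathfrak p_0$ and a pole of order at most $a$ there.

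- Its dimension is at least $a+1-\text{genus}$ and at most $a+1$.
- Each of its nonzero elements has at most $a$ zeros.
- Evaluation at any other rational place takes values in $\mathbb F_{256}$ and respects sums and products.

**Fact 2** (Sauer–Shelah lemma [Sau72]). *Let $1\le v\le u$. A family of subsets of a $u$-element set that shatters no $v$-element set has at most $(eu/v)^v$ members.*

**Fact 3** (Bernstein's inequality). *Let $\bar X$ be the mean of $m$ independent copies of a random variable $X$ with $|X|\le B$. For every $t>0$, with probability at least $1-2e^{-t}$,*
$$|\bar X-\mathbb EX|\le\sqrt{2B\,\mathbb E|X|\cdot t/m}+2Bt/m .$$

## 4 The Main Lemmas, and Proof of Theorems 1 and 2

### 4.1 The Lemmas

Let $C_0=2^{24}$. The first lemma provides shattered sets.

**Lemma 1.** *For all integers $h,L\ge1$, there are an integer $\kappa\ge1$ with $h\kappa\le2^{C_0(h-1)}$ and a $\big(\kappa,\frac1{16\sqrt L}\big)$-shattered set of $hL\kappa$ vectors in $\mathbb R^{C_0hL}$.*

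The second lemma turns a shattered set into a hard instance.

**Lemma 2.** *Let $0<\varepsilon\le1/2$ and $R=z/(256\varepsilon)$. Suppose that $\mathbb R^D$ contains a $(\kappa,\gamma)$-shattered set of $N=H\kappa$ vectors, where $H\ge1$ is an integer. Suppose also that*
$$\gamma R\ge2^{11},\qquad k\ge2R^zN,\qquad d\ge D+16\ln(R^zH).$$
*Then there is a finite unweighted $P\subset\mathbb R^d$ such that every $\varepsilon$-coreset of $P$, with any offset $\Delta\ge0$, has at least $kR^zH/64$ points.*

The third lemma describes one round of sampling.

**Lemma 3.** *There is an absolute constant $C_1\ge3$ with the following property. Let $0<\varepsilon\le1/2$ and $n\ge3^zkz/\varepsilon$. Every weighted set of at most $n$ points in $\mathbb R^d$ has a reweighted subset of at most $(C_1z/\varepsilon)^{z+2}k\log n$ points that is an $\varepsilon$-coreset with no offset.*

### 4.2 Proof of Theorem 1

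Let $K=k(\varepsilon/z)^{z+2}\ge1$, and define
$$h^*=1+\Big\lfloor\frac{\log K}{C_0}\Big\rfloor,\qquad L^*=\Big\lfloor\Big(\frac{z}{2^{23}\varepsilon}\Big)^2\Big\rfloor,\qquad d_0=\Big\lfloor\frac d{2C_0}\Big\rfloor .$$
All three are at least 1 if the constant $C$ in the theorem is large enough. Apply Lemma 1 with $h=\min(h^*,d_0)$ and $L=\min(L^*,\lfloor d_0/h\rfloor)$, and put $H=hL$. Then $H\le d_0$, and
$$H\ \ge\ \min(h^*L^*,\,d_0/2)\ \ge\ c\cdot\min\{d,\ (z/\varepsilon)^2\log(2K)\}.$$

We check the three conditions of Lemma 2.

- Since $L\le L^*$, we have $\gamma R=z/(2^{12}\varepsilon\sqrt L)\ge2^{11}$.
- Since $h\le h^*$, we have $h\kappa\le K$. Hence $2R^zN\le(z/\varepsilon)^zLK\le k$.
- We have $D=C_0H\le d/2$. For large $C$, we also have $16\ln(R^zH)\le16z\ln(z/\varepsilon)+16d_0\le d/2$.

Lemma 2 gives the lower bound $k\,(z/256\varepsilon)^zH/64$, which proves the theorem. ∎

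### 4.3 Proof of Theorem 2 and Corollary 3

We iterate Lemma 3 in the manner of [BJKW21]. Let
$$M=(4C_1z/\varepsilon)^{z+2}k,\qquad\varepsilon_j=2^{-j}\varepsilon/4,\qquad n_j=M^{3j+3}\qquad(j\ge0).$$
Since $M\ge2^{z+2}\ge8$,
$$3^zkz/\varepsilon_j\ \le\ (C_1z/\varepsilon_j)^{z+2}k\ =\ 2^{j(z+2)}M\ \le\ M^{j+1}.$$
So Lemma 3 applies with parameters $\varepsilon_j$ and $n_{j+1}$. It reduces a set of at most $n_{j+1}$ points to one of at most $M^{j+1}(3j+6)\log M\le n_j$ points.

Start from any $j$ with $|P|\le n_{j+1}$, and perform the rounds $j,j-1,\dots,0$. The errors $\varepsilon_j$ sum to at most $\varepsilon/2$, so every cost changes by a factor between $1-\varepsilon/2$ and $e^{\varepsilon/2}\le1+\varepsilon$. The last round leaves at most $6M\log M$ points. As $\log M=O(z\log(kz/\varepsilon))$, Theorem 2 follows. ∎

For Corollary 3, let $k\ge(z/\varepsilon)^{z+3}$. Then $\log(kz/\varepsilon)\le2\log k$ and $\log K\ge(\log k)/(z+3)$. Apply Theorem 2, and apply Theorem 1 with $d$ large. The factor $z+3$ is absorbed into $c^{z+2}$. ∎

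## 5 Shattering with a Margin: Proof of Lemma 1

We first treat $L=1$. If $h=1$, take $\kappa=1$ and the single vector $e_1$. The vector $e_2$ selects the empty set, and a unit vector with first coordinate $1/16$ selects the whole set.

Now let $h\ge2$. Choose $G=16^j$ with $j\ge1$ and $2h\le G\le32h$.

### 5.1 Points and Lines as Unit Vectors

Take the function field of Fact 1 and distinct rational places $\mathfrak p_0,\mathfrak p_1,\dots,\mathfrak p_{8G}$. Let
$$W_1=\mathcal L(2G\mathfrak p_0),\qquad W_2=\mathcal L(4G\mathfrak p_0),\qquad m=|W_2|.$$
The product of two elements of $W_1$ lies in $W_2$. The bounds on the dimensions give
$$2^{8G}\le|W_1|\le m\le2^{8(4G+1)}\le2^{33G}.$$

Fix a set $I\subset W_1$ of $\ell=67G$ elements. The *points* are the elements of $U=I\times W_2$. Each pair $(a,b)\in W_2\times W_1$ defines a *line*
$$\{(\alpha,\,a+\alpha b):\alpha\in I\}\subset U.$$
This system has three properties.

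1. Lines given by different pairs share at most one point. Indeed, if $(a-a')+\alpha(b-b')=0$ for two values of $\alpha$, then $b=b'$ and $a=a'$, because we compute in a field.
2. There are $m|W_1|\le2^{66G}\le2^{\ell-1}$ lines.
3. A uniformly random line contains a given point with probability $1/m$.

Consider the Euclidean space with an orthonormal basis indexed by $[8G]\times\mathbb F_{256}\times\mathbb F_{256}$. Its dimension is $2^{19}G\le C_0h$. Represent points and lines by the unit vectors
$$x_{\alpha,f}=\frac1{\sqrt{8G}}\sum_{\nu=1}^{8G}e_{\nu,\ \alpha(\mathfrak p_\nu),\ f(\mathfrak p_\nu)},\qquad
y_{a,b}=\frac1{16\sqrt{8G}}\sum_{\nu=1}^{8G}\ \sum_{t\in\mathbb F_{256}}e_{\nu,\ t,\ a(\mathfrak p_\nu)+t\,b(\mathfrak p_\nu)} .$$
Then
$$\langle x_{\alpha,f},y_{a,b}\rangle=\frac1{16}\cdot\frac{|\{\nu\in[8G]:(f-a-\alpha b)(\mathfrak p_\nu)=0\}|}{8G}.$$
The function $f-a-\alpha b$ lies in $W_2$, so it is either zero or has at most $4G$ zeros. Therefore
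$$\langle x_{\alpha,f},y_{a,b}\rangle=\tfrac1{16}\ \text{ if the point is on the line,}\qquad\langle x_{\alpha,f},y_{a,b}\rangle\le\tfrac1{32}\ \text{ otherwise.}\tag{2}$$

### 5.2 Counting Unions of Lines

Let $\kappa=m/2$. This is an integer, since $m$ is a power of 256.

**Lemma 4.** *At least $2^{8G\kappa}$ subsets of $U$ are unions of $\kappa$ lines, with repetitions allowed.*

*Proof.* Call a sequence of $\kappa$ lines *good* if every line contained in its union occurs in the sequence. Draw the $\kappa$ lines independently and uniformly.

Suppose that a fixed line $\lambda$ is contained in the union but is not drawn. By property 1, its $\ell$ points are covered by $\ell$ different members of the sequence. There are at most $\kappa^\ell$ ways to assign different members to these points. By property 3, each assignment succeeds with probability $m^{-\ell}$. The event therefore has probability at most $(\kappa/m)^\ell=2^{-\ell}$. By property 2 and a union bound over $\lambda$, at least half of all sequences are good.

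The union of a good sequence contains at most $\kappa$ lines, so at most $\kappa^\kappa$ sequences have that union. The number of different unions is thus at least
$$\tfrac12\big(m|W_1|/\kappa\big)^\kappa=\tfrac12(2|W_1|)^\kappa\ge2^{8G\kappa}.\qquad∎$$

### 5.3 Extracting a Shattered Set

We have $|U|=\ell m=134G\kappa$. If the unions of $\kappa$ lines shattered no set of $G\kappa/2$ points, Fact 2 would bound their number by $(268e)^{G\kappa/2}<2^{5G\kappa}$. This contradicts Lemma 4.

So the unions shatter a set of $G\kappa/2\ge h\kappa$ points. Keep $h\kappa$ of them. By (2), their vectors are $(\kappa,1/16)$-shattered. Moreover $\kappa\le2^{33G}\le2^{1056h}$, so $h\kappa\le2^{C_0(h-1)}$ because $h\ge2$. This proves Lemma 1 for $L=1$.

For general $L$, place $L$ copies of this set in mutually orthogonal subspaces. Given a subset $Z$ of their union, let $y^{(l)}_1,\dots,y^{(l)}_\kappa$ select the part of $Z$ in copy $l$. The unit vectors
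$$y_j=L^{-1/2}\big(y_j^{(1)},\dots,y_j^{(L)}\big),\qquad j\in[\kappa],$$
select $Z$ with $\gamma=1/(16\sqrt L)$. ∎

## 6 The Hard Instance: Proof of Lemma 2

### 6.1 Description of the Instance

Since $\gamma\le1$, we have $R\ge2^{11}$. Set
$$\eta=\frac1{\gamma R}\le2^{-11},\qquad b=\lfloor R^z\rfloor,\qquad T=bH,\qquad g=\Big\lfloor\frac k{2bN}\Big\rfloor\ge1 .$$

Write $\mathbb R^d=\mathbb R^D\times\mathbb R^{d-D}$, and let $x_1,\dots,x_N\in\mathbb R^D$ be the shattered set. Choose unit vectors $u_1,\dots,u_T\in\mathbb R^{d-D}$ with $\langle u_t,u_{t'}\rangle\le1/2$ for $t\ne t'$. Normalized random sign vectors work with positive probability: by Hoeffding's inequality, each pair fails with probability at most $e^{-(d-D)/8}\le T^{-2}$.

A *block* has $N$ *anchors* and $NT$ input points, given in local coordinates by
$$a_i=(Rx_i,0),\qquad p_{i,t}=(Rx_i,u_t)\qquad(i\in[N],\ t\in[T]).$$
Take $bg$ translated blocks whose origins are at pairwise distance at least $10R^2$. Let $P$ be the set of all their input points, and let $\mathcal A$ be the set of all their anchors. Then
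$$n:=|P|=bgNT\ \ge\ kbH/4\ \ge\ kR^zH/8 .$$

Suppose, for a contradiction, that $\Omega$ is an $\varepsilon$-coreset of $P$ with weights $w$, offset $\Delta\ge0$, and $|\Omega|<n/8$.

### 6.2 Two Solutions

Assign each $q\in\Omega$ to a nearest anchor and to the block of that anchor. Let $r(q)$ be the distance from $q$ to its anchor. The set $\mathcal A$ has $bgN\le k$ points and $\mathrm{cost}(P,\mathcal A)=n$. The coreset property therefore gives
$$\sum_{q\in\Omega}w(q)\,r(q)^z\le2n.\tag{3}$$

At most a quarter of the blocks receive more than $NT/2$ coreset points. At most a quarter contribute more than $8NT$ to (3). Since $b\ge2$, we can choose $g$ blocks of neither kind. Call them *active*. They contain $n_1=gNT=n/b$ input points, and
$$\sum_{q\text{ in an active block}}w(q)\,r(q)^z\le8n_1.\tag{4}$$

Let $q=(q',q'')$ be a coreset point of an active block, written in local coordinates, and let $a_i$ be its anchor. Choose an index $t(q)$ that maximizes $\langle q'',u_t\rangle$, and *mark* the input point $p_{i,t(q)}$. At most half of the input points of an active block are marked.

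We define two solutions $\mathcal S_0$ and $\mathcal S_1$. Both contain all anchors of the inactive blocks. In each active block and for each $t\in[T]$, both contain $\kappa$ centers
$$(y_j/\gamma,\ Ru_t),\qquad j\in[\kappa].$$
They differ only in the choice of the unit vectors $y_j$.

- In $\mathcal S_0$, these vectors select all of $[N]$.
- In $\mathcal S_1$, they select $\{i:p_{i,t}\text{ is marked in this block}\}$.

Each solution has at most $bgN+gT\kappa=2bgN\le k$ centers.

Every block contains a center of each solution, and its centers lie within $2R$ of its origin. A point within $R^2$ of an anchor is thus within $R^2+3R$ of the centers of that block, and at least $9R^2-3R$ away from all other centers. In both solutions, such a point is served from its own block.

### 6.3 The Cost of the Input Increases

Let $F_0=\mathrm{cost}(P,\mathcal S_0)^{1/z}$ and $F_1=\mathrm{cost}(P,\mathcal S_1)^{1/z}$.

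**Lemma 5.** *We have $F_0\ge R\,n_1^{1/z}$ and $F_1\ge\big(1+\frac1{28R}\big)F_0$.*

*Proof.* An input point of an inactive block has cost 1 in both solutions. In an active block,
$$\|p_{i,t}-(y/\gamma,Ru_{t'})\|^2=E^2+2R\Big(1-\frac{\langle x_i,y\rangle}\gamma\Big)+2R\big(1-\langle u_t,u_{t'}\rangle\big),$$
where $E^2=2R^2-4R+\gamma^{-2}+1\in[R^2,3R^2]$. Both brackets are nonnegative for all the centers that we use.

In $\mathcal S_0$, some center makes both brackets zero, so $p_{i,t}$ is at distance exactly $E$. Since $n=bn_1\le E^zn_1$,
$$n_1E^z\le F_0^z\le2n_1E^z.$$
This gives the first claim.

In $\mathcal S_1$, every active input point is at distance at least $E$. If $p_{i,t}$ is unmarked, the first bracket is at least $1/2$ when $t'=t$, and the second is at least $1/2$ when $t'\ne t$. Its distance is therefore at least $\sqrt{E^2+R}\ge E\big(1+\frac1{7R}\big)$. At least $n_1/2$ active input points are unmarked, so
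$$\frac{F_1^z}{F_0^z}\ \ge\ 1+\frac14\Big(\Big(1+\frac1{7R}\Big)^z-1\Big)\ \ge\ \Big(1+\frac1{28R}\Big)^z .$$
The last step uses the convexity of $x\mapsto x^z$. ∎

### 6.4 The Cost of the Coreset Barely Increases

Let $\hat F_0=(\Delta+\mathrm{cost}(\Omega,\mathcal S_0))^{1/z}$ and $\hat F_1=(\Delta+\mathrm{cost}(\Omega,\mathcal S_1))^{1/z}$.

**Lemma 6.** *We have $\hat F_1\le\hat F_0+36\eta\,n_1^{1/z}$.*

*Proof.* Fix $q\in\Omega$. Write $r=r(q)$ and $\theta(q)=\mathrm{dist}(q,\mathcal S_1)-\mathrm{dist}(q,\mathcal S_0)$. Every center of $\mathcal S_0$ is within $2/\gamma=2\eta R$ of a center of $\mathcal S_1$, so $\theta(q)\le2\eta R$. We distinguish four cases.

1. If $r>R^2$, then $\theta(q)\le2\eta R\le2\eta r/R$.
2. If $r\le R^2$ and the block of $q$ is inactive, then $\theta(q)=0$.
3. If $R/2<r\le R^2$ and the block is active, then $\theta(q)\le2\eta R\le4\eta r$.
4. If $r\le R/2$ and the block is active, we claim that again $\theta(q)\le4\eta r$.

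In the last case, write $q=(Rx_i+\xi,\ q'')$ with $\|\xi\|,\|q''\|\le r$. Then
$$\|q-(y/\gamma,Ru_t)\|^2=\|q\|^2+\gamma^{-2}+R^2-2R\frac{\langle x_i,y\rangle}\gamma-2R\langle q'',u_t\rangle-\frac{2\langle\xi,y\rangle}\gamma .$$
Put $Q=\|q\|^2+\gamma^{-2}+R^2-2R-2R\langle q'',u_{t(q)}\rangle$. By the choice of $t(q)$, every center of $\mathcal S_0$ in the block has squared distance at least $Q-2r/\gamma$ from $q$.

The point $p_{i,t(q)}$ is marked, so $\mathcal S_1$ has a center with $t=t(q)$ and $\langle x_i,y\rangle=\gamma$. Its squared distance from $q$ is at most $Q+2r/\gamma$. Hence
$$\mathrm{dist}(q,\mathcal S_1)^2-\mathrm{dist}(q,\mathcal S_0)^2\le4r/\gamma .$$
Both distances are at least $R-\|q''\|\ge R/2$. Dividing by their sum gives $\theta(q)\le4r/(\gamma R)=4\eta r$, as claimed.

Now apply Minkowski's inequality, treating $\Delta^{1/z}$ as one more coordinate that does not change. By (3) and (4),
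$$\hat F_1\le\hat F_0+4\eta\,(8n_1)^{1/z}+\frac{2\eta}R\,(2n)^{1/z}.$$
Since $n\le R^zn_1$, the last two terms sum to at most $(32+4)\eta\,n_1^{1/z}$. ∎

### 6.5 Combining the Two Bounds

The coreset property gives
$$\hat F_0\le(1+\varepsilon)^{1/z}F_0\le(1+\varepsilon/z)F_0,\qquad\hat F_1\ge(1-\varepsilon)^{1/z}F_1\ge(1-2\varepsilon/z)F_1 .$$
With Lemmas 5 and 6, this yields
$$\Big(1-\frac{2\varepsilon}z\Big)\Big(1+\frac1{28R}\Big)\le1+\frac\varepsilon z+\frac{36\eta}R .$$
The left side is at least $1+\frac1{28R}-\frac{3\varepsilon}z$. Rearranging and multiplying by $R$ gives
$$\frac1{28}\ \le\ \frac{4\varepsilon R}z+36\eta\ \le\ \frac1{64}+\frac{36}{2048}\ =\ \frac{17}{512},$$
which is false. Hence $|\Omega|\ge n/8\ge kR^zH/64$. ∎

## 7 Sampling without Groups: Proof of Lemma 3

### 7.1 Description of the Sample

Discard the points of weight zero. Let $\mathcal A$ be an optimal solution for $P$, and let $V=\mathrm{cost}(P,\mathcal A)$. If $V=0$, then $P$ has at most $k$ points and is its own coreset. Assume from now on that $V>0$.

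For $p\in P$, let $a_p$ be its center in $\mathcal A$ and let $r_p=\|p-a_p\|$. Let $P_1,\dots,P_{k'}$ be the nonempty clusters, where $k'\le k$, and let $M_i$ be the total weight of $P_i$. Define the distribution
$$\pi(p)=\frac{w(p)}2\Big(\frac{r_p^z}V+\frac1{k'M_i}\Big)\qquad(p\in P_i).$$

Write $\delta_j=2^{-j}$. Choose $J$ so that $\delta:=\delta_J$ lies in $\big(\frac\varepsilon{32z},\frac\varepsilon{16z}\big]$. By Bernoulli's inequality,
$$(1+\delta)^z\le(1-\delta)^{-z}\le1+\varepsilon/15.\tag{5}$$

Let $\Lambda=C_2^z$ for a large absolute constant $C_2$. The set $\Omega$ consists of
$$m=\lceil\Lambda^2\delta^{-z-2}k\log n\rceil$$
independent samples from $\pi$, where a sample $p$ gets weight $w(p)/(m\pi(p))$. This number is at most $(C_1z/\varepsilon)^{z+2}k\log n$ for a suitable $C_1$.

For a function $\psi:P\to\mathbb R$, let $\mu(\psi)=\sum_pw(p)\psi(p)$, and let $\hat\mu(\psi)$ be the corresponding weighted sum over $\Omega$. Suppose that $w(p)|\psi(p)|/\pi(p)\le B$ for all $p$. By Fact 3, with probability at least $1-2e^{-t}$,
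$$|\hat\mu(\psi)-\mu(\psi)|\le\sqrt{2B\,\mu(|\psi|)\,t/m}+2Bt/m.\tag{6}$$

Apply (6) to the indicator of each cluster, with $B=2kM_i$ and $t=\ln(8k)$. The right side is $O(\delta/\Lambda)M_i$. So, with probability at least $3/4$,
$$|\hat\mu(\mathbf 1_{P_i})-M_i|\le2^{-z}\delta M_i\qquad\text{for all }i.\tag{7}$$
The definition of $\pi$ also ensures that $\mathrm{cost}(\Omega,\mathcal A)\le2V$ for every outcome of the sampling.

### 7.2 Moving the Centers onto Few Rays

Let $Y=P\cup\mathcal A$, so that $|Y|\le2n$.

**Lemma 7.** *For every $j\ge1$, there is a union $\mathcal R_j$ of $n^{O(\delta_j^{-2})}$ rays with the following property. For every $s\in\mathbb R^d$, some $\tilde s\in\mathcal R_j$ satisfies $\big|\|\tilde s-y\|-\|s-y\|\big|\le\delta_j\|s-y\|$ for all $y\in Y$.*

*Proof.* Fix $y_0\in Y$ and let $\tau=\delta_j/8$. Let $\mathcal U$ be the set of vectors $\pm(y-y_0)/\|y-y_0\|$ with $y\in Y\setminus\{y_0\}$. We classify unit vectors by the standard perceptron argument (see [Zha02]).

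Given a unit vector $v$, start from $o=0$. While some $u\in\mathcal U$ has $\langle v-o,u\rangle>\tau$, add $\tau u$ to $o$. Each step decreases $\|v-o\|^2$ by at least $\tau^2$, so there are at most $\tau^{-2}$ steps. The final vector $o$ thus takes at most $(4n+1)^{\tau^{-2}}$ values. Two unit vectors $v,v'$ with the same final $o$ satisfy $|\langle v-v',u\rangle|\le2\tau$ for all $u\in\mathcal U$.

Choose one unit vector $v'$ from each class, and take the ray from $y_0$ in direction $v'$. Let $\mathcal R_j$ be the union of these rays over all $y_0\in Y$.

Given $s$, let $y_0$ be a nearest point of $Y$, and write $s=y_0+\rho v$ with $\rho\ge0$ and $\|v\|=1$. Let $v'$ represent the class of $v$, and put $\tilde s=y_0+\rho v'$. For $y\in Y$, we have $\rho\le\|s-y\|$ and $\|y-y_0\|\le2\|s-y\|$. Therefore
$$\big|\|\tilde s-y\|^2-\|s-y\|^2\big|=2\rho\,|\langle v-v',y-y_0\rangle|\le8\tau\|s-y\|^2=\delta_j\|s-y\|^2,$$
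which implies the claim. ∎

Move the centers of a solution to $\mathcal R_J$ using Lemma 7. By (5), the cost of each point of $P$ changes by a factor of at most $1+\varepsilon/15$ in either direction. For $\varepsilon\le1/2$,
$$(1+\varepsilon/2)(1+\varepsilon/15)^2\le1+\varepsilon,\qquad(1-\varepsilon/2)(1+\varepsilon/15)^{-2}\ge1-\varepsilon .$$
It therefore suffices to prove relative error at most $\varepsilon/2$ for all solutions $\mathcal S\subset\mathcal R_J$.

### 7.3 A Chain of Approximations

Fix a solution $\mathcal S\subset\mathcal R_J$, and let $\Phi=\mathrm{cost}(P,\mathcal S)\ge V$. Define
$$d_p=\mathrm{dist}(p,\mathcal S),\qquad D_p=\mathrm{dist}(a_p,\mathcal S),\qquad\sigma_p=D_p+r_p,\qquad f(p)=d_p^z-D_p^z .$$
The triangle inequality gives $|d_p-D_p|\le r_p$, and hence $\max(d_p,D_p)\le\sigma_p\le d_p+2r_p$. By Minkowski's inequality,
$$\sum_pw(p)D_p^z\le2^z\Phi,\qquad\sum_pw(p)\sigma_p^z\le3^z\Phi.\tag{8}$$

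For $1\le j<J$, obtain $\mathcal S^j$ by moving the centers of $\mathcal S$ to $\mathcal R_j$ using Lemma 7. Let $\mathcal S^J=\mathcal S$. Put $\beta=3^{-z}\delta$, and write $[x]_p$ for $x$ rounded down to a multiple of $\beta r_p$. Define $f_0=0$ and, for $1\le j\le J$,
$$f_j(p)=\begin{cases}[\mathrm{dist}(p,\mathcal S^j)]_p^{\,z}-[\mathrm{dist}(a_p,\mathcal S^j)]_p^{\,z}&\text{if }r_p>0\text{ and }\mathrm{dist}(a_p,\mathcal S^j)\le r_p/\delta_j,\\[2pt]0&\text{otherwise.}\end{cases}$$

**Lemma 8.** *The following hold for all $0\le j\le J$ and $p\in P$.*

1. *If $f_j(p)\ne0$, then $r_p>0$ and $\sigma_p\le3r_p/\delta_j$.*
2. *$|f(p)-f_j(p)|\le6^z\delta_j\sigma_p^z$.*
3. *$|f(p)-f_J(p)|\le\frac\varepsilon{15}(d_p^z+r_p^z)$.*
4. *As $\mathcal S$ varies, $f_j$ ranges over at most $n^{O(k\delta_j^{-2})}$ functions.*

*Proof.* If $r_p=0$, then $f(p)=f_j(p)=0$. For $j=0$, item 2 follows from $|f(p)|\le\sigma_p^z$, and items 1 and 4 are immediate. So assume $r_p>0$ and $j\ge1$. Call $p$ *near* if the first case of the definition of $f_j$ applies, and *far* otherwise.

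*Item 1.* A near point has $(1-\delta_j)D_p\le r_p/\delta_j$. Hence $D_p\le2r_p/\delta_j$ and $\sigma_p\le3r_p/\delta_j$.

*Item 2.* For a near point, the two rounded distances are at most $2\sigma_p$. They differ from $d_p$ and $D_p$, respectively, by at most $\delta_j\sigma_p+\beta r_p\le2\delta_j\sigma_p$. By the mean value theorem,
$$|f(p)-f_j(p)|\le2z\,2^z\delta_j\sigma_p^z\le6^z\delta_j\sigma_p^z .$$
For a far point, $r_p<\delta_j(1+\delta_j)D_p\le2\delta_j\sigma_p$. Hence $|f(p)|\le zr_p\sigma_p^{z-1}\le2z\delta_j\sigma_p^z$.

*Item 3.* Recall that $\mathcal S^J=\mathcal S$. For a near point, only the rounding contributes. Each of the two powers is decreased by at most $z\beta r_p\sigma_p^{z-1}$, so
$$|f(p)-f_J(p)|\le z\beta\sigma_p^z\le z\delta\max(d_p,r_p)^z\le\tfrac\varepsilon{16}(d_p^z+r_p^z).$$
For a far point, $|d_p-D_p|\le r_p<\delta D_p$. Then (5) gives $|f(p)|\le\frac\varepsilon{15}d_p^z$.

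*Item 4.* For each $p$, consider the spheres centered at $p$ or $a_p$ whose radius is either $r_p/\delta_j$ or a positive multiple of $\beta r_p$ not exceeding $2r_p/\delta_j$. In total there are $O(n/(\beta\delta_j))$ spheres, which is $n^{O(1)}$ because $n\ge3^zz/\varepsilon$.

The function $f_j$ is determined by whether each center of $\mathcal S^j$ lies inside, on, or outside each sphere. A ray meets a sphere at most twice, so only $n^{O(1)}$ such patterns occur along one ray. By Lemma 7, each of the at most $k$ centers has $n^{O(\delta_j^{-2})}$ possible patterns. ∎

### 7.4 Summing along the Chain

Fix $1\le j\le J$ and consider the increment $\psi_j=f_j-f_{j-1}$. Item 2 of Lemma 8 gives $|\psi_j(p)|\le3\cdot6^z\delta_j\sigma_p^z$. Together with (8), this implies
$$\mu(|\psi_j|)\le3\cdot18^z\,\delta_j\Phi.\tag{9}$$
If $\psi_j(p)\ne0$, then $r_p>0$ and $\sigma_p\le3r_p/\delta_j$ by item 1. For such $p$,
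$$\frac{w(p)|\psi_j(p)|}{\pi(p)}\le\frac{2V|\psi_j(p)|}{r_p^z}\le6\cdot18^z\,\delta_j^{1-z}V=:B_j .$$
The number $B_j$ does not depend on $\mathcal S$.

By item 4, there are at most $n^{O(k\delta_j^{-2})}$ possible increments at level $j$. We can therefore choose $t_j=O(k\delta_j^{-2}\log n)$ so that (6), with $B=B_j$ and $t=t_j$, holds for all of them with probability at least $1-2^{-j}/4$. With probability at least $1/2$, this happens at every level and (7) holds as well. Fix such an outcome.

Substitute (9), the bound $V\le\Phi$ and the value of $m$ into (6). For every solution $\mathcal S\subset\mathcal R_J$, we obtain
$$|\hat\mu(\psi_j)-\mu(\psi_j)|\le O(18^z)\,\Phi\left(\sqrt{\frac{\delta_j^{-z}k\log n}m}+\frac{\delta_j^{-z-1}k\log n}m\right)\le\frac{O(18^z)}\Lambda\,\delta\,\Phi\Big(\frac\delta{\delta_j}\Big)^{z/2}.$$
The sum of $(\delta/\delta_j)^{z/2}$ over $j\le J$ is less than 4. For a large enough $C_2$, it follows that
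$$|\hat\mu(f_J)-\mu(f_J)|\le\delta\Phi.\tag{10}$$

Finally, write $\hat\Phi=\mathrm{cost}(\Omega,\mathcal S)$ and split the cost of a point as
$$d_p^z=D_p^z+f_J(p)+\big(f(p)-f_J(p)\big).$$
We bound the contribution of each term to $|\hat\Phi-\Phi|$.

- The first term is constant on each cluster. By (7) and (8), it contributes at most $\delta\Phi$.
- By (10), the second term contributes at most $\delta\Phi$.
- By item 3 of Lemma 8 and the bound $\mathrm{cost}(\Omega,\mathcal A)\le2V$, the third term contributes at most $\frac\varepsilon{15}(\Phi+V+\hat\Phi+2V)$.

Since $\delta\le\varepsilon/16$ and $V\le\Phi$,
$$|\hat\Phi-\Phi|\le\frac\varepsilon8\Phi+\frac\varepsilon{15}\big(5\Phi+|\hat\Phi-\Phi|\big).$$
For $\varepsilon\le1/2$, this gives $|\hat\Phi-\Phi|\le\frac{30}{29}\cdot\frac{11}{24}\,\varepsilon\Phi<\frac\varepsilon2\Phi$. By Section 7.2, $\Omega$ is an $\varepsilon$-coreset. ∎
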